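# The inverse problem in convex optimization with parametrized linear constraints: the limits of differential tests and of algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m\ge2$ linear constraints on $\mathbb R^n$, $n>m$, depend on $d$ parameters. We ask whether a given function of the parameters is, locally, the maximizer of a smooth increasing objective with negative definite Hessian and positive multipliers. For smooth data satisfying three maximal rank conditions, this property can be characterized by pointwise conditions on derivatives if and only if $d\le m+1$ or $d>mn-(n-m)$. If $m\ge25$ and $m+2\le d\le mn-24(n-m)$, no algorithm decides it, even for data given by rational functions of bounded degree over $\mathbb Q$.

**Mathematics Subject Classification.** 49N45, 91B42, 03D35.

**Keywords and phrases.** Inverse problem, several budget constraints, integrability, undecidability.

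## 1. Introduction

We study the family of problems

$$(\mathcal P_q)\qquad \max_{x\in\mathbb R^n_{++}} f(x)\quad\text{subject to}\quad A(q)x\le\mathbf 1,$$

where $A(q)$ is a positive $m\times n$ matrix depending on $q\in\mathbb R^d$, and $\mathbf 1=(1,\dots,1)$. The maps $A(q)$ and $x(q)$ are known. The inverse problem is to tell whether a single objective $f$ makes $x(q)$ optimal for all $q$ near a given point.

Aloqeili [2] treats the case $d=mn$, in which all entries of $A$ vary freely, with more general right-hand sides. He recovers the ratios of the multipliers from generalized Slutsky relations and expresses integrability as a finite system of partial differential equations. Related results are in [1, 7, 8]. Section 10 of [2] turns to constraints that depend on fewer parameters. It suggests that the necessary and sufficient conditions then become simpler, and gives an example with $m=1$ and $d=2$.

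We determine how far a characterization of this kind can be extended. There are two questions.

- **Differential tests.** Can solvability be expressed by pointwise conditions on the derivatives of the data? For $n>m\ge2$ and smooth data satisfying the rank conditions of Assumption 2.1, it can exactly when $d\le m+1$ or $d>mn-(n-m)$ (Theorem 5.1).
- **Algorithms.** Can solvability be decided by any procedure when such data are rational functions over $\mathbb Q$? It can in the two ranges above. It cannot when $m\ge25$ and $m+2\le d\le mn-24(n-m)$ (Corollary 6.3).

Undecidability is our main result. For $m\ge25$, passing from $m+1$ to $m+2$ parameters turns a sign condition into an undecidable problem. At the other end, the least codimension $mn-d$ at which undecidability occurs is determined up to a factor of 24.

The proof rests on Hilbert's tenth problem. Richardson [9] transferred that problem to real analysis by detecting integers with squared sines, an idea we also use. Denef and Lipshitz [3] applied it to power series solutions of partial differential equations. The closest recent results concern polynomial vector fields: Korda [6] proved that Lyapunov stability is undecidable, and Shevchenko, Liu and Liu [10] did the same for global asymptotic stability. We need a different dichotomy, between a smooth solution of an equation $Yu=g$ and periodic orbits that obstruct every solution, and we prove it directly. The closed curves that refute optimality are those of Ville; see [4]. We know of no earlier undecidability result for this inverse problem.

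Section 2 fixes the model, and Section 3 treats the two extreme ranges. Section 4 builds data from a vector field. Sections 5 and 6 derive the negative results. Section 7 gives an application and Section 8 lists what remains open. The longer proofs are in the appendix.

## 2. The model

Throughout, $n>m\ge2$ and $m\le d\le mn$, and smooth means $C^\infty$. By *data* we mean smooth maps $A(q)\in\mathbb R^{m\times n}_{++}$ and $x(q)\in\mathbb R^n_{++}$, defined on an open subset of $\mathbb R^d$, with $A(q)x(q)=\mathbf 1$. The data are *rational* if their entries are rational functions over $\mathbb Q$. Let $a^i$ be the rows of $A$, and put $\omega^i=a^i\cdot\mathrm dx$.

**Assumption 2.1.** The data are *regular*: at every point,

(a) $q\mapsto A(q)$ is an immersion;

(b) $Dx$ has rank $\min(d,n)$;

(c) $\omega^1,\dots,\omega^m$ are linearly independent.

Condition (a) excludes redundant parameters, and (c) implies that $A$ has rank $m$.

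**Definition 2.2.** A smooth function $f$ on $\mathbb R^n$ is *admissible* if $\nabla f$ has positive entries and $D^2f$ is negative definite everywhere. The data are *solvable at* $\bar q$ if, for some admissible $f$ and all $q$ near $\bar q$,

$$\nabla f(x(q))=\sum_{i=1}^m\lambda_i(q)a^i(q),\qquad\lambda_i(q)>0.\tag{2.1}$$

The multipliers are then smooth, and $x(q)$ is the unique solution of $(\mathcal P_q)$.

**Definition 2.3.** A *differential test of order* $r\le\infty$ is a set $\mathcal T$ of $r$-jets with the following property: regular data are solvable at a point $\bar q$ if and only if their $r$-jets at all points near $\bar q$ belong to $\mathcal T$.

No restriction is placed on $\mathcal T$. The definition covers any system, finite or infinite, of differential equations and inequalities in the data.

A *cycle* is a finite sequence $q^0,\dots,q^L=q^0$, $L\ge1$, such that every entry of every vector $A(q^l)x(q^{l+1})$ is less than 1. If a cycle exists, no strictly increasing $f$, continuous or not, makes all the $x(q^l)$ optimal. Indeed, optimality would give $f(x(q^l))>f(x(q^{l+1}))$ for every $l$.

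**Lemma 2.4.** *Let $f_0$ be smooth near $\bar x$, with positive gradient and negative definite Hessian at $\bar x$. Then $f_0$ agrees near $\bar x$ with an admissible function.*

*Proof.* Put $p=\nabla f_0(\bar x)$, $Q=-D^2f_0(\bar x)$ and

$$F(\bar x+h)=f_0(\bar x)+p\cdot h+\delta^2-\delta\sqrt{\delta^2+h^TQh}.$$

The Hessian of $F$ is negative definite and $|\nabla F-p|\le\delta\|Q\|^{1/2}$. Hence $F$ is admissible for small $\delta>0$. It has the same 2-jet as $f_0$ at $\bar x$.

Let $\chi$ be a smooth cutoff equal to 1 near 0. The function $\chi(h/\varrho)(f_0-F)$ has $C^2$ norm $O(\varrho)$ and is supported in a ball of radius $O(\varrho)$. Add it to $F$, with $\varrho$ small. □

## 3. Necessary and sufficient conditions in the two extreme ranges

The first result confirms the suggestion of [2] for $d\le m+1$.

**Theorem 3.1.** *Regular data with $d=m$ are solvable at every point. If $d=m+1$, let $\xi$ span the common kernel of the $\omega^i$ at $\bar q$. Then regular data are solvable at $\bar q$ if and only if $\partial_\xi a^i\cdot\partial_\xi x<0$ at $\bar q$ for at least one $i$.*

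*Proof.* See Appendix A.1. □

In the upper range, the ratios of the multipliers are observable, as they are in [2]. Define

$$\Lambda(q)=\{\mu\in\mathbb R^m:\ \mu^T(\partial_\eta A)y=0\ \text{ for all }\eta\in\ker Dx(q),\ y\in\ker A(q)\}.$$

**Theorem 3.2.** *For regular data with $d>mn-(n-m)$, we have $\dim\Lambda(q)\le1$. Such data are solvable at $\bar q$ if and only if the following conditions hold near $\bar q$.*

(a) *$\Lambda(q)$ contains a vector $\mu(q)$ with positive entries summing to 1.*

(b) *The derivative of $p=\sum_i\mu_ia^i$ vanishes on $\ker Dx$.*

(c) *The form $\Omega=p\cdot\mathrm dx$ satisfies $\Omega\wedge\mathrm d\Omega=0$.*

(d) *$\partial_\eta p\cdot\partial_\eta x<0$ whenever $\partial_\eta x\ne0$ and $p\cdot\partial_\eta x=0$.*

*These conditions yield a differential test of order 2.*

*Proof.* See Appendix A.2. □

**Corollary 3.3.** *If $d\le m+1$ or $d>mn-(n-m)$, an algorithm decides whether regular rational data defined near 0 are solvable at 0.*

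*Proof.* For such data, the conditions above are first-order sentences about the ordered field $\mathbb R$. The truth of these sentences is decidable [12]. □

## 4. Data built from a vector field

Let $1\le N<m$ and $m+2\le d\le mn-N(n-m)$. Let $Y=(Y_1,\dots,Y_N)$ be a smooth vector field and $g$ a smooth function near $0\in\mathbb R^N$, both vanishing at 0. We construct data whose solvability is governed by the equation $Yu=g$.

Take variables

$$h_j\ (1\le j\le n),\qquad\Gamma_{ik}\ (1\le i\le m,\ 1\le k<m),\qquad B_{kl}\ (N<k<m\le l<n).$$

Their number is

$$n+m(m-1)+(m-1-N)(n-m)=mn-N(n-m).$$

List them in this order: $h_1,\dots,h_m,h_n$, the remaining $h_j$, the $\Gamma_{ik}$, the $B_{kl}$. Let $q$ consist of the first $d$, and set the others equal to zero. Put

$$z=(h_1,\dots,h_N),\qquad t=h_m,\qquad s=q_{m+2},\qquad v=\sum_jh_j-\tfrac12|h|^2.$$

With $e_j$ the standard basis of $\mathbb R^n$, define

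$$\begin{aligned}
\theta^0&=\mathbf 1-h+s\,g(z)e_m,\\
\theta^k&=e_k-s\,Y_k(z)e_m&&(1\le k\le N),\\
\theta^k&=e_k+\textstyle\sum_{l=m}^{n-1}B_{kl}e_l&&(N<k<m),
\end{aligned}$$

and $\theta^m=-(\theta^1+\dots+\theta^{m-1})$. The *data associated with* $(Y,g)$ are

$$x=\mathbf 1+h,\qquad a^i=\frac{\alpha^i}{\alpha^i\cdot x},\qquad\text{where }\ \alpha^i=\theta^0+\tfrac12\theta^i+\sum_{k=1}^{m-1}\Gamma_{ik}\theta^k.\tag{4.1}$$

They are rational when $Y$ and $g$ are polynomials over $\mathbb Q$.

Let $\Sigma$ be the subspace of the first $m+2$ parameters. On $\Sigma$ we have $B=0$, and $(h_1,\dots,h_{m-1},t,s,v)$ are coordinates near 0. In these coordinates,

$$\theta^0\cdot\mathrm dx=\mathrm dv+g\,s\,\mathrm dt,\qquad
\theta^k\cdot\mathrm dx=\begin{cases}\mathrm dz_k-Y_k\,s\,\mathrm dt,&1\le k\le N,\\ \mathrm dh_k,&N<k<m.\end{cases}\tag{4.2}$$

Thus a loop in the $(s,t)$-plane runs the flow of $Y$ for a time equal to its signed area. By repeating a small loop, one can follow a long orbit while $s$ and $t$ stay small.

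**Theorem 4.1.** *There is a neighbourhood $\mathcal U$ of $0\in\mathbb R^d$ with the following properties.*

(a) *Formula (4.1) defines regular data on $\mathcal U$.*

(b) *Let $\bar q\in\mathcal U$. Suppose that $Yu=g$ has a smooth solution near $z(\bar q)$, with $\sum_k|\partial_ku|\le1/(4m)$ and $\|D^2u\|<1$ at $z(\bar q)$. Then the data are solvable at $\bar q$.*

(c) *Suppose that for every $\delta>0$ the field $Y$ has a periodic solution $Z$ in $\{|z|<\delta\}$, with a period $T_*$ such that $\int_0^{T_*}g(Z)\ne0$ and $\int_0^{T_*}|g(Z)|<\delta$. Then every neighbourhood of 0 contains a cycle.*

*Proof.* See Appendix A.3. □

## 5. The intermediate range: differential tests

**Theorem 5.1.** *A differential test for regular smooth data, of finite or infinite order, exists if and only if $d\le m+1$ or $d>mn-(n-m)$.*

*Proof.* Section 3 provides tests in these two ranges. For $m+2\le d\le mn-(n-m)$, take $N=1$ and

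$$Y(z)=e^{-1/z^2},\qquad g_\pm=\pm\frac{Y}{4m},\qquad g=\operatorname{sign}(z)\frac{Y}{4m}.$$

These functions extend smoothly by zero at $z=0$. The data associated with $(Y,g_\pm)$ are solvable at 0, by Theorem 4.1(b) with $u=\pm z/(4m)$. At each point, the data associated with $(Y,g)$ have the same infinite jet as one of these two. If a test existed, they too would be solvable at 0.

Suppose that some $f$, even of class $C^1$, satisfies (2.1) for these data. Let $V=f\circ x$ on $\Sigma$. Then $\mathrm dV=\sum_i\lambda_i\omega^i$ is a combination of the forms (4.2), with a positive coefficient on the first. Therefore

$$V_v>0,\qquad V_s=0,\qquad V_t=s\,(gV_v-YV_z).$$

Since $V$ is independent of $s$, we get $gV_v=YV_z$. Hence $V_z/V_v=\operatorname{sign}(z)/(4m)$ for $z\ne0$. This contradicts continuity. □

That example uses a flat function. In a smaller range, rational data defeat every finite order.

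**Theorem 5.2.** *Let $m\ge3$, $m+2\le d\le mn-2(n-m)$ and $1\le r<\infty$. There are regular rational data with cycles in every neighbourhood of 0, whose $r$-jet at each point near 0 is that of regular rational data solvable at that point.*

*Proof.* Take $N=2$, $Y=(-z_2,z_1)$ and $g=|z|^{2r+2}$. Small circles satisfy the hypothesis of Theorem 4.1(c).

Near a point with $z\ne0$, take $u=|z|^{2r+2}\arg z$, using a branch with $|\arg z|<2\pi$. Its first and second derivatives are $O(|z|^{2r})$, so Theorem 4.1(b) applies when $z$ is small. At a point with $z=0$, the $r$-jet of the data equals that of the data associated with $(Y,0)$. These are solvable with $u=0$. □

## 6. The intermediate range: algorithms

Write $\mathbb N=\{0,1,2,\dots\}$. The next result is the main construction.

**Theorem 6.1.** *From $P\in\mathbb Z[y_1,\dots,y_9]$ with $P(0)\ne0$, one can compute a polynomial vector field $Y$ and a polynomial $g$ on $\mathbb R^{24}$, with integer coefficients and vanishing at 0, such that:*

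(a) *if $P$ has no zero in $\mathbb N^9$, then $Yu=g$ has a smooth solution near 0 with $u=O(|z|^3)$;*

(b) *if $P$ has a zero in $\mathbb N^9$, then the hypothesis of Theorem 4.1(c) holds.*

*The degrees of $Y$ and $g$ are bounded in terms of the degree of $P$.*

*Proof.* See Appendix A.4. □

**Theorem 6.2.** *Fix $n>m\ge25$ and $m+2\le d\le mn-24(n-m)$. From any $P\in\mathbb Z[y_1,\dots,y_9]$, one can compute regular rational data near 0, with $x$ affine, such that:*

(a) *if $P$ has no zero in $\mathbb N^9$, the data are solvable at 0;*

(b) *otherwise, every neighbourhood of 0 contains a cycle.*

*Proof.* If $P(0)=0$, replace $P$ by $y_1-1$. Now combine Theorems 6.1 and 4.1, with $N=24$. □

**Corollary 6.3.** *For these $m,n,d$, no algorithm decides whether regular rational data are solvable at 0. This holds even when $x$ is affine and the degrees of the entries of $A$ are bounded by a suitable absolute constant.*

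*More generally, let $\mathcal F$ be any class of strictly increasing functions on $\mathbb R^n_{++}$ that contains the admissible ones. No algorithm decides, for such data, whether some $f\in\mathcal F$ makes $x(q)$ a solution of $(\mathcal P_q)$ for all $q$ near 0.*

*Proof.* We use Matiyasevich's nine unknowns theorem, proved in [5]. It states that every recursively enumerable set of positive integers has the form

$$\{a\ge1:\ U(a,y)=0\text{ for some }y\in\mathbb N^9\},$$

where $U$ is a polynomial with integer coefficients. Take a nonrecursive such set, and apply Theorem 6.2 to $P=U(a,\cdot)$. In case (a) an admissible objective exists. In case (b) no strictly increasing objective exists, on any neighbourhood of 0. □

## 7. An application to points rationing

Under points rationing [2, Section 9.3], a consumer pays for $n$ goods in $m$ currencies. Suppose that the prices depend on $d$ underlying quantities, such as factor prices, and that the data are regular.

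With two currencies and three goods, pointwise conditions of Slutsky type characterize demand for $d=2,3,6$. No such conditions do so for $d=4,5$.

With $m\ge25$ currencies and $m+1$ goods, consistency with utility maximization, in the sense of Definition 2.2, is decidable for rational data when all prices vary freely. It is undecidable for families of prices of codimension 24, however large $m$ is.

## 8. Concluding remarks

Both thresholds for differential tests are exact. For $m\ge25$, the lower threshold $d=m+2$ for undecidability is exact as well. We have not settled decidability in the intermediate range when $m<25$, or when $n-m\le mn-d<24(n-m)$. The objectives we construct are smooth, and the proof does not cover the question of whether a real analytic objective exists.

## Appendix A. Proofs of the main results

We use the following standard fact.

(F) If a quadratic form $S$ is negative definite on the kernel of a positive semidefinite form $Q$, then $S-MQ$ is negative definite for large $M$.

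### A.1. Proof of Theorem 3.1

The map $x$ is an immersion, since $d\le n$. If $d=m+1$ and (2.1) holds, differentiation along $\xi$ gives

$$\sum_i\lambda_i\,\partial_\xi a^i\cdot\partial_\xi x=D^2f(\partial_\xi x,\partial_\xi x)<0.$$

This proves necessity.

Conversely, choose $\bar\lambda_i>0$ with $\sum_i\bar\lambda_i\,\partial_\xi a^i\cdot\partial_\xi x<0$. If $d=m$, choose any $\bar\lambda_i>0$. The common kernel of the $\omega^i$ has dimension at most one, so it is integrable. Hence there are functions $z_1,\dots,z_m$ vanishing at $\bar q$ with $\mathrm dz_i=b^i\cdot\mathrm dx$. Here each $b^i$ is a smooth combination of the rows of $A$, and $b^i(\bar q)=a^i(\bar q)$. Put

$$V=\sum_i\bigl(\bar\lambda_iz_i-\tfrac M2z_i^2\bigr),\qquad p=\sum_i(\bar\lambda_i-Mz_i)b^i.$$

Then $\mathrm dV=p\cdot\mathrm dx$, and $p$ is a positive combination of the $a^i$ near $\bar q$. At $\bar q$,

$$\partial_\eta p\cdot\partial_\eta x=\sum_i\bar\lambda_i\,\partial_\eta b^i\cdot\partial_\eta x-M\sum_i\omega^i(\eta)^2.$$

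When $d=m+1$, we have $\partial_\xi b^i\cdot\partial_\xi x=\partial_\xi a^i\cdot\partial_\xi x$ at $\bar q$. So in both cases (F) makes this form negative definite for large $M$.

Points near $x(\bar q)$ can be written uniquely as $x(q)+e$, with $q$ near $\bar q$ and $e$ orthogonal to the image of $Dx(\bar q)$. Define

$$f_0(x(q)+e)=V(q)+p(q)\cdot e-M'|e|^2.$$

Then $\nabla f_0(x(q))=p(q)$. The Hessian of $f_0$ at $x(\bar q)$ is therefore negative definite on the image of $Dx(\bar q)$. By (F), it is negative definite on $\mathbb R^n$ for large $M'$. Lemma 2.4 finishes the proof. □

### A.2. Proof of Theorem 3.2

Here $d\ge n$, so $x$ is a submersion. Let $e=\dim\Lambda(q)$. The map $\eta\mapsto\dot A=\partial_\eta A$ is injective on $\ker Dx$. Its values satisfy $\dot Ax=0$, and $\mu^T\dot A$ vanishes on $\ker A$ for every $\mu\in\Lambda(q)$. Since $x\notin\ker A$, these are $m+e(n-m)$ independent linear conditions. Thus

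$$d-n\le mn-m-e(n-m).$$

This reads $(e-1)(n-m)\le mn-d$, and so $e\le1$.

The space $\Lambda(q)$ is the kernel of a matrix $K(q)$ depending smoothly on the 1-jet of the data. To obtain $K$, use the orthogonal projections onto $\ker Dx$ and $\ker A$. Under (a), the equations $K\mu=0$ and $\sum_i\mu_i=1$ have a unique solution, which is smooth by Cramer's rule. Differentiating them shows that $D\mu$ is determined by the 2-jet of the data.

*Necessity.* Differentiating (2.1) along $\ker Dx$ gives $\lambda\in\Lambda(q)$. Hence (a) holds, and $p=\nabla f(x)/(x\cdot\nabla f(x))$. Conditions (b), (c) and (d) follow from this formula.

*Sufficiency.* By (b), locally $p=\tilde p(x)$ for a smooth map $\tilde p$. Pullback by a submersion is injective. So (c) and the Frobenius theorem give a smooth $F$ whose gradient is a positive multiple of $\tilde p$. By (d), $D^2F$ is negative definite on $(\nabla F)^\perp$. By (F), the function $-e^{-MF}$ has negative definite Hessian at $x(\bar q)$ for large $M$. Apply Lemma 2.4.

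Finally, let $\mathcal T$ consist of the 2-jets of regular data at points where they are solvable. If the 2-jets of given data lie in $\mathcal T$ near $\bar q$, then (a) holds near $\bar q$. Conditions (b)–(d) then hold too, because they depend only on the 2-jet. So $\mathcal T$ is a differential test. □

### A.3. Proof of Theorem 4.1

**(a)** At $q=0$, every entry of every $\alpha^i$ is at least $1/2$. When $\Gamma=0$,

$$\theta^0=\frac1m\sum_i\alpha^i,\qquad\theta^k=2(\alpha^k-\theta^0).\tag{A.1}$$

So near 0, the rows of $A$ are positive and span the same space as $\theta^0,\dots,\theta^{m-1}$. The forms (4.2) are independent, which gives Assumption 2.1(c). Assumption 2.1(b) holds because the $h_j$ come first in the list of variables.

It remains to show that $A$ is an immersion at 0. Suppose that $\partial_\eta A(0)=0$, where $\eta=(\dot h,\dot\Gamma,\dot B)$. From $Ax=\mathbf 1$ we get $A\dot h=0$. Since $\theta^0$ is a smooth combination of the rows of $A$, the vector $\partial_\eta\theta^0=-\dot h$ lies in the row space of $A(0)$. Hence $\dot h=0$.

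It follows that

$$\partial_\eta\alpha^i=\tfrac12\partial_\eta\theta^i+\sum_{k<m}\dot\Gamma_{ik}e_k,\qquad\partial_\eta\theta^i\in\operatorname{span}(e_m,\dots,e_{n-1}).$$

The vector $\partial_\eta\alpha^i$ is a multiple of $\alpha^i$, because $\partial_\eta a^i=0$. Its last entry is zero, so it vanishes. This gives $\dot\Gamma=0$ and then $\dot B=0$.

**(b)** Put $f_0(x)=v+u(z)$, viewed as a function of $h=x-\mathbf 1\in\mathbb R^n$. Its Hessian $-I+D^2u$ is negative definite at $x(\bar q)$. Write $u_k=\partial_ku$, with $u_k=0$ for $k>N$. Since $Yu=g$,

$$\nabla f_0=\theta^0+\sum_{k\le N}u_k\theta^k=\sum_ic_i\alpha^i.$$

The coefficients $c_i$ depend continuously on $(\Gamma,\nabla u)$ and on nothing else. For $\Gamma=0$ and $\sum_k|u_k|\le1/(4m)$, formula (A.1) gives

$$c_i=\frac{1-2\sum_ku_k}{m}+2u_i\ge\frac1{4m}.$$

So if $\mathcal U$ is small, independently of $u$, the $c_i$ are positive at $\bar q$ and nearby. Apply Lemma 2.4.

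**(c)** Put $\kappa=\int_0^{T_*}g(Z)$. For a large integer $r$, define $\varrho>0$ by $\pi r\varrho^2=T_*$. For $0\le\sigma\le2\pi r$, let

$$\vartheta(\sigma)=\varrho^2\int_0^\sigma\sin^2\sigma'\,\mathrm d\sigma',$$

which increases from 0 to $T_*$. Define a curve $\gamma$ in $\Sigma$ by

$$s=\varrho\sin\sigma,\quad t=-\varrho\cos\sigma,\quad z=Z(\vartheta(\sigma)),\quad v=\frac{\kappa\sigma}{2\pi r}-\int_0^{\vartheta(\sigma)}g(Z),$$

and $h_k=0$ for $N<k<m$. The curve is closed. It lies as near 0 as we wish when $\delta$ is small and $r$ is large.

Along $\gamma$ we have $s\,\mathrm dt=\mathrm d\vartheta$. So the first form in (4.2) equals $\kappa\,\mathrm d\sigma/(2\pi r)$, and the others vanish. Hence every $\omega^i(\gamma')$ has the sign of $\kappa$ throughout. Reverse $\gamma$, if necessary, to make that sign negative. Uniformly in $\sigma$,

$$a^i(\gamma(\sigma))\cdot x(\gamma(\sigma+\Delta))=1+\Delta\,\omega^i(\gamma'(\sigma))+O(\Delta^2).$$

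The points of a sufficiently fine subdivision of $\gamma$ therefore form a cycle. □

### A.4. Proof of Theorem 6.1

The field $Y$ contains a clock $\zeta_0$, which lingers at one point of its circle, and nine oscillators with frequencies $y_j$. The oscillators can lie on the real axis at every pause only if the $y_j$ are integers. A further oscillator $w$ is damped on average unless this nearly happens at a zero of $P$.

**Step 1. The construction.** Let $\ell\ge1$ bound the degree of $P$. Write

$$z=(b,w),\qquad b=(\varepsilon,c,\zeta_0,\dots,\zeta_9)\in\mathbb R^2\times\mathbb C^{10},\qquad w\in\mathbb C.$$

For $\varepsilon\ne0$ and $1\le j\le9$, put $y_j=|\zeta_j|^2/\varepsilon^2$. Define

$$E=P(y)^2+\varepsilon^{-2}\sum_{j=1}^9(\operatorname{Im}\zeta_j)^2,\qquad\beta=\varepsilon^{12\ell+8},$$

$$\rho=\beta+\varepsilon^4|\zeta_0-\varepsilon|^2,\qquad H=\beta-2\varepsilon^{6\ell+8}E,\qquad G=\frac{\varepsilon^2}{1-c\zeta_0}.$$

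Let $R$ generate the flow $R_\tau$ that fixes $\varepsilon$ and $c$ and acts by

$$\zeta_0\mapsto e^{2\mathrm i\tau}\zeta_0,\qquad\zeta_j\mapsto e^{\mathrm iy_j\tau}\zeta_j\quad(1\le j\le9).$$

Both $\rho R$ and $H$ are polynomial and divisible by $\varepsilon$. Let $Y_0$ be the vector field

$$\dot b=\rho R(b),\qquad\dot w=(H-\mathrm i)w,$$

and set

$$Y=|1-c\zeta_0|^2Y_0,\qquad g=|1-c\zeta_0|^2\operatorname{Re}(Gw)=\varepsilon^2\operatorname{Re}\bigl((1-c\bar\zeta_0)w\bigr).$$

These are polynomials with integer coefficients and degree $O(\ell)$, and they vanish at 0. For $\varepsilon\ne0$, put

$$M(\tau,b)=\exp\int_0^\tau\frac{H-\mathrm i}{\rho}(R_\sigma b)\,\mathrm d\sigma.$$

The flow of $Y_0/\rho$ is $(b,w)\mapsto(R_\tau b,\,M(\tau,b)w)$.

**Step 2. Decay when $P$ has no zero in $\mathbb N^9$.** Let

$$W=\{|\varepsilon|<\varepsilon_0,\ |c|<\tfrac12,\ |\zeta_j|<1\text{ for }0\le j\le9\}.$$

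The set $W\cap\{\varepsilon\ne0\}$ is invariant under $R_\tau$. We claim that, for small $\varepsilon_0\le1/2$, on this set

$$E+E\circ R_\pi\ge2\varepsilon^{6\ell}.\tag{A.2}$$

Let $k_j\in\mathbb N$ be an integer nearest to $y_j$, and put $\delta=\max_j|y_j-k_j|\le1/2$. Since $0\le y_j\le\varepsilon^{-2}$,

$$|P(y)-P(k)|\le C\varepsilon^{2-2\ell}\delta,$$

where $C$ depends only on $P$. If $\delta\le\varepsilon^{2\ell}$, then $|P(y)|\ge1-C\varepsilon^2\ge1/2$, and (A.2) follows.

Otherwise, choose $j$ with $|y_j-k_j|=\delta$. Then $y_j\ge\delta$. With $\varphi=\arg\zeta_j$, the left side of (A.2) is at least

$$y_j\bigl(\sin^2\varphi+\sin^2(\varphi+\pi y_j)\bigr)\ge y_j\bigl(1-|\cos\pi y_j|\bigr)=2y_j\sin^2\frac{\pi\delta}2\ge2\delta^3.$$

This proves (A.2).

Consequently $H+H\circ R_\pi\le-2\beta$. We also have $\rho\circ R_\pi=\rho$ and $H\le\beta\le\rho\le1$. So along $R_\tau$, the integral of $H/\rho$ over any interval of length $2\pi$ is at most $-2\pi\beta$. Over a shorter interval it is at most $2\pi$. Hence

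$$|M(\tau,b)|\le e^{4\pi-\beta\tau}\qquad(\tau\ge0).\tag{A.3}$$

**Step 3. Proof of (a).** Put $\mathcal L=\rho R+H$. The function $u=\operatorname{Re}(\phi(b)w)$ solves $Yu=g$ provided that

$$(\mathcal L-\mathrm i)\phi=G.\tag{A.4}$$

As in smooth normal form theory [11], we first solve formally and then remove a flat error.

The operator $\mathcal L$ raises the order in $\varepsilon$. So $\mathrm i\sum_{r\ge0}(-\mathrm i\mathcal L)^rG$ is a formal power series in $\varepsilon$ that solves (A.4). It starts at order $\varepsilon^2$, and its coefficients are smooth where $|c\zeta_0|<1$. By Borel's lemma, it is the Taylor series along $\varepsilon=0$ of a function $\phi_0$ smooth near $\overline W$. The error

$$F=G-(\mathcal L-\mathrm i)\phi_0$$

and all its derivatives are $O(|\varepsilon|^p)$ on $W$, for every $p$.

For $\varepsilon\ne0$, define

$$\phi_1(b)=-\int_0^\infty M(\tau,b)\,\frac F\rho(R_\tau b)\,\mathrm d\tau.$$

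Each $b$-derivative of $R_\tau b$, of $1/\rho(R_\tau b)$ and of the exponent in $M$ is bounded by a constant times a power of $(1+\tau)/|\varepsilon|$. This follows from the explicit formulas and from $\rho\ge\beta$.

The flatness of $F$ absorbs all negative powers of $\varepsilon$. By (A.3), each $b$-derivative of order $r$ of the integrand is therefore bounded by

$$C_{r,p}\,|\varepsilon|^p(1+\tau)^{\nu_r}e^{-\beta\tau}\qquad\text{for every }p,$$

where $\nu_r$ does not depend on $p$. We may thus differentiate under the integral, and the result is $O(|\varepsilon|^p\beta^{-\nu_r-1})$. Since $\beta$ is a fixed power of $\varepsilon$, all derivatives of $\phi_1$ vanish to infinite order as $\varepsilon\to0$. Hence $\phi_1$, extended by zero, is smooth on $W$.

Differentiate the identity

$$M(\tau,b)\phi_1(R_\tau b)=-\int_\tau^\infty M(\sigma,b)\frac F\rho(R_\sigma b)\,\mathrm d\sigma$$

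at $\tau=0$. This gives $(\mathcal L-\mathrm i)\phi_1=F$. So $\phi=\phi_0+\phi_1$ solves (A.4). Since $\phi=O(\varepsilon^2)$, we have $u=O(|z|^3)$.

**Step 4. Periodic orbits when $P$ has a zero.** Let $P(k)=0$ with $k\in\mathbb N^9$. Then $k\ne0$. For small $\varepsilon>0$ and $\varphi\in[0,\pi/2]$, let $b$ have coordinates

$$\zeta_0=\varepsilon,\qquad\zeta_j=\varepsilon\sqrt{k_j}\,e^{\mathrm i\varphi}\quad(1\le j\le9).$$

The value of $c$ will be chosen in Step 5 and does not affect $M$. Along $R_\tau b$,

$$\rho=\beta+4\varepsilon^6\sin^2\tau,\qquad E=\sum_jk_j\sin^2(\varphi+k_j\tau).$$

Both have period $\pi$. Put

$$T=\int_0^\pi\frac{\mathrm d\tau}\rho=\frac\pi{\sqrt{\beta(\beta+4\varepsilon^6)}},\qquad I(\varphi)=\int_0^\pi\frac H\rho\,\mathrm d\tau.$$

For $\varphi=0$ we have $E\le\sin^2\tau\sum_jk_j^3$. Hence

$$I(0)\ge\beta T-\frac\pi2\varepsilon^{6\ell+2}\sum_jk_j^3.$$

This is positive for small $\varepsilon$, because $\beta T\sim\frac\pi2\varepsilon^{6\ell+1}$. On the other hand,

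$$I(0)+I(\pi/2)=2\Bigl(\beta-\varepsilon^{6\ell+8}\sum_jk_j\Bigr)T<0.$$

So for every small $\varepsilon$ there is a $\varphi$ with $I(\varphi)=0$.

The number $T$ depends continuously on $\varepsilon$ and tends to infinity as $\varepsilon\to0$. We may therefore choose $\varepsilon$ arbitrarily small with $T\in2\pi\mathbb N$, and then choose $\varphi$ as above. This gives $M(\pi,b)=e^{I(\varphi)-\mathrm iT}=1$, so $M(\cdot,b)$ has period $\pi$. For every $w_0$ and every small $c$, the curve

$$\tau\mapsto(R_\tau b,\,M(\tau,b)w_0),\qquad0\le\tau\le2\pi,\tag{A.5}$$

is closed. It is a periodic solution of $Y$, with time element $\mathrm d\tau/(\rho|1-c\zeta_0|^2)$.

**Step 5. Proof of (b).** Along this curve, write $M/\rho=\Psi(e^{2\mathrm i\tau})$. The function $\Psi$ is smooth and nowhere zero on the unit circle. Its winding number is $-T/(2\pi)<0$.

The integral of $g$ along (A.5), with respect to the time of $Y$, equals $\varepsilon^2\operatorname{Re}(w_0J(c))$, where

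$$J(c)=\int_0^{2\pi}\frac{\Psi(e^{2\mathrm i\tau})}{1-c\varepsilon e^{2\mathrm i\tau}}\,\mathrm d\tau=2\pi\sum_{r\ge0}\widehat\Psi(-r)(c\varepsilon)^r.$$

Suppose that all the Fourier coefficients $\widehat\Psi(-r)$, $r\ge0$, vanished. Then $\Psi$ would extend holomorphically to the unit disc, continuously up to the boundary. By the argument principle its winding number would be nonnegative, a contradiction.

So $J$ is a nonzero analytic function, and $J(c)\ne0$ for some arbitrarily small real $c$. Choose $w_0$ with $\operatorname{Re}(w_0J(c))\ne0$. The period does not depend on $w_0$, and $g$ is real linear in $w$. Multiplying $w_0$ by a small positive number therefore makes both $\max|w|$ and $\int|g|$ as small as we wish, while $\int g$ stays nonzero. The remaining coordinates are $O(\varepsilon+|c|)$. This proves (b). □

## References

[1] M. Aloqeili, The generalized Slutsky relations. *J. Math. Econ.* **40** (2004) 71–91.

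[2] M. Aloqeili, The inverse problem in convex optimization with linear constraints. *ESAIM: COCV* **23** (2017) 71–94.

[3] J. Denef and L. Lipshitz, Power series solutions of algebraic differential equations. *Math. Ann.* **267** (1984) 213–238.

[4] L. Hurwicz and M.K. Richter, Ville axioms and consumer theory. *Econometrica* **47** (1979) 603–619.

[5] J.P. Jones, Universal Diophantine equation. *J. Symbolic Logic* **47** (1982) 549–571.

[6] M. Korda, Lyapunov stability of polynomial vector fields is undecidable. Preprint arXiv:2609.22058 (2026).

[7] N. Masarwah and M. Aloqeili, Inverse problem in convex optimization with linear homogeneous constraints. *J. Convex Anal.* **25** (2018) 717–736.

[8] M.H. Partovi and M.R. Caputo, A complete method of comparative statics for optimization problems (unabbreviated version). Preprint arXiv:1310.7265 (2013).

[9] D. Richardson, Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* **33** (1968) 514–520.

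[10] I.O. Shevchenko, J. Liu and X. Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable. Preprint arXiv:2610.12434 (2026).

[11] S. Sternberg, Local contractions and a theorem of Poincaré. *Amer. J. Math.* **79** (1957) 809–824.

[12] A. Tarski, *A Decision Method for Elementary Algebra and Geometry.* University of California Press (1951).
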